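\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\allowdisplaybreaks

\begin{document}

\title{\bf A direct proof of null controllability for a one-dimensional degenerate parabolic free-boundary problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $y_t-(x^\alpha y_x)_x=1_\omega v$, $0\le\alpha<2$, on an interval whose right endpoint obeys the Stefan law, with no sign constraint on the state or the control. L.~Liu stated that small data in the energy space $H^1_\alpha$ can be driven to zero in any time. We give a short self-contained proof, which needs no smallness. We cut off the uncontrolled solution in time and remove the error by an explicit series, so that no Carleman estimate, duality or compactness argument is required. The free boundary is of class $H^1$, and smooth for $t>0$. Liu's statement also asks that it be $C^1$ up to $t=0$. We show that this is impossible for some arbitrarily small data, and that our construction achieves it for every datum for which it is possible.
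\end{abstract}

\noindent{\bf Key Words.} Null controllability, Stefan problem, degenerate parabolic equation, Gevrey cut-off

\section{Introduction and main result}

Diffusion coefficients that vanish on the boundary occur in population genetics and in boundary layer theory, while free boundaries describe melting and freezing. The control theory of both kinds of model has mostly been built on Carleman estimates. On a fixed interval, Cannarsa, Martinez and Vancostenoble \cite{CMV} used such an estimate to prove null controllability for the operator $\partial_t-\partial_x(x^\alpha\partial_x)$ with $0\le\alpha<2$. For the heat equation with a free boundary, Fern\'andez-Cara, L\'{\i}maco and de Menezes \cite{FLM} obtained local null controllability by adding a fixed point argument. Liu \cite{Liu} combined the two settings. Recent work in this line treats degenerate equations with a prescribed moving boundary \cite{GLY} and hierarchical control of the nondegenerate Stefan problem \cite{CSSV}.

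A second method constructs the controlled trajectory directly, from functions of time that belong to a Gevrey class. It goes back to Jones \cite{Jo} and Littman \cite{Li}. Guo and Littman \cite{GL} applied it to semilinear heat equations with small data, by solving a Cauchy problem in the space variable. Under the name of flatness it was developed for weakly degenerate equations by Martin, Rosier and Rouchon \cite{MRR}, and for strongly degenerate ones by Moyano \cite{Mo}. It was used for the nondegenerate Stefan problem with boundary control by Dunbar et al.\ \cite{DPRM} and by Colle, Loh\'eac and Takahashi \cite{CLT}. We follow this second method.

Fix $0\le\alpha<2$, $T>0$ and $0<a<b<L_*<L_0<B$. Put $\omega=(a,b)$ and $Q_L=\{(x,t):0<x<L(t),\ 0<t<T\}$. The system studied in \cite{Liu} is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-(x^\alpha y_x)_x=1_\omega v, & (x,t)\in Q_L,\\[1mm]
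y(0,t)=0\ \text{ if }\alpha<1,\qquad (x^\alpha y_x)(0^+,t)=0\ \text{ if }\alpha\ge1, & t\in(0,T),\\[1mm]
y(L(t),t)=0, & t\in(0,T),\\[1mm]
y(\cdot,0)=y_0,\qquad L(0)=L_0,
\end{array}\right.
\end{equation}
together with the Stefan law
\begin{equation}\label{stefan}
L'(t)=-L^\alpha(t)\,y_x(L(t),t),\qquad t\in(0,T).
\end{equation}

For $l>0$, let $H^1_\alpha(0,l)$ consist of the functions $u\in L^2(0,l)$ that are locally absolutely continuous on $(0,l]$ and satisfy $x^{\alpha/2}u_x\in L^2(0,l)$, $u(l)=0$ and, when $\alpha<1$, $u(0^+)=0$. Put
\[
D(0,l)=\{u\in H^1_\alpha(0,l):\ x^\alpha u_x\in H^1(0,l)\}.
\]
Elements of $D(0,l)$ satisfy the boundary conditions in \eqref{sys}; see Lemma \ref{basic}.

\begin{definition}\label{def}
A solution of \eqref{sys}--\eqref{stefan} is a pair $(L,y)$ such that $L\in H^1(0,T)$ is positive on $[0,T]$, the function $(\xi,t)\mapsto y(L(t)\xi,t)$ belongs to $H^1(0,T;L^2(0,1))\cap L^2(0,T;D(0,1))$, the initial conditions hold, and both equations hold almost everywhere.
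\end{definition}

Theorem 1.1 of \cite{Liu} states that, for every sufficiently small $y_0\in H^1_\alpha(0,L_0)$, some control $v\in L^2(\omega\times(0,T))$ gives a solution with $y(\cdot,T)=0$ and $L\in C^1([0,T])$. The continuity of $L'$ at $t=0$ needs a compatibility condition. Let $\bar y$ solve the linear problem \eqref{sys} with $v=0$ and $L\equiv L_0$. The condition is
\begin{equation}\label{C}
\lim_{t\to0^+}\bar y_x(L_0,t)\quad\text{exists and is finite.}
\end{equation}

\begin{theorem}\label{main}
Let $0\le\alpha<2$ and $T>0$. For every $y_0\in H^1_\alpha(0,L_0)$ there are a continuous control $v$, compactly supported in $\omega\times(0,T)$, and a solution $(L,y)$ of \eqref{sys}--\eqref{stefan} such that
\[
y(x,T)=0,\qquad x\in(0,L(T)).
\]
The free boundary satisfies $L_*\le L\le B$, $L\in C^\infty((0,T])$ and $|L'(t)|\le Ct^{-1/4}$, and \eqref{stefan} holds for every $t\in(0,T)$. If $y_0$ satisfies \eqref{C}, then $L\in C^1([0,T])$.
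\end{theorem}

The last assertion cannot be improved.

\begin{theorem}\label{sharp}
Let $0\le\alpha<2$ and $y_0\in H^1_\alpha(0,L_0)$.
\begin{itemize}
\item[(i)] If some $v\in L^2(\omega\times(0,T))$ gives a solution of \eqref{sys}--\eqref{stefan} with $L\in C^1([0,T])$, then \eqref{C} holds.
\item[(ii)] Condition \eqref{C} holds if $y_0$ is of class $H^2$ near $L_0$, and in particular if $y_0\in D(0,L_0)$. It fails for some data of arbitrarily small norm in $H^1_\alpha(0,L_0)$.
\end{itemize}
\end{theorem}

\begin{remark}
Read literally, with $L\in C^1([0,T])$ for all small data, the statement of \cite{Liu} is therefore false. For an explicit example take $\alpha=0$, $L_0=1$, $\varepsilon>0$ and
\[
y_0=\varepsilon\sum_{n\ge1}(-1)^nn^{-7/4}\sin n\pi x\in H^1_0(0,1).
\]
Then $\bar y_x(1,t)=\varepsilon\pi\sum_n n^{-3/4}e^{-n^2\pi^2t}\to\infty$ as $t\to0^+$. The step that fails is the H\"older estimate for $y_x$ up to $t=0$ in \cite[Section 2.6]{Liu}. Theorem \ref{main} gives null controllability for all data, and it gives the full conclusion of \cite{Liu} for every datum for which that conclusion is true.
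\end{remark}

\begin{remark}
The removal of the smallness assumption answers a question raised in \cite{Liu}. The uncontrolled solution need not exist up to time $T$, but our control finishes its work within the time of local existence. As in \cite{Liu}, no sign is imposed on $y$ or $v$, and $L(T)$ is not prescribed.
\end{remark}

The proof of Theorem \ref{main} has three steps.

1. A rescaling of space and time eliminates $L$ and leaves one equation with a quadratic term. A contraction gives a local solution $u$ that is analytic in time.

2. We multiply $u$ by a Gevrey cut-off $\theta(\tau)$ and prescribe the speed of the boundary from the flux of $\theta u$. From then on the problem is linear, and $\theta u$ solves it up to an error with compact support in time.

3. We remove this error twice, once keeping the condition at the degenerate end and once keeping the two conditions at the free end. The two corrections are joined inside $\omega$, and the joint is the control.

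The idea of cutting off in time and then solving in the space direction is that of \cite{Li,GL,MRR}. Prescribing the motion of the free boundary comes from \cite{DPRM,CLT}. Time analyticity is classical, both for the Stefan problem \cite{Fr} and for semilinear equations \cite{He}, and so is the passage from boundary to interior controls by a spatial cut-off. What we add is the correction of $\theta u$ by a single series, estimated by one induction that covers both endpoints and all $\alpha$. No controllability theorem is quoted. Apart from standard linear semigroup theory, we use only the existence of Gevrey cut-off functions.

Section 2 contains the rescaling and the two propositions on which the proof rests. Theorem \ref{main} is proved in Section 3, and the series is constructed in Section 4. Section 5 proves Theorem \ref{sharp} and is not needed for Theorem \ref{main}. The appendix checks some elementary inequalities.

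\section{Some results for degenerate parabolic equations on a fixed interval}

Throughout, $\kappa=2-\alpha\in(0,2]$, and we fix a number
\[
p\in(-1/2,-\alpha/4)\quad\text{with}\quad p/\kappa\notin\mathbb Z .
\]
Let $H=L^2(0,1)$ with norm $\|\cdot\|$, let $V=H^1_\alpha(0,1)$ with norm $\|u\|_V=\|\xi^{\alpha/2}u_\xi\|$, and let $D=D(0,1)$. We write
\[
\cA u=(\xi^\alpha u_\xi)_\xi,\qquad A=-\cA|_D,\qquad \gamma u=u_\xi(1).
\]
The norm on $D$ is $\|Au\|$. These spaces are complexified when time is complex.

\subsection{Reformulation of the problem}

Introduce a new time $\tau$ and new unknowns by
\begin{equation}\label{change}
\frac{dt}{d\tau}=\ell(\tau)^\kappa,\qquad \ell(\tau)=L(t),\qquad q=\frac{\ell'}{\ell},\qquad w(\xi,\tau)=y(\ell(\tau)\xi,t),
\end{equation}
with $\tau=0$ at $t=0$. The chain rule gives
\[
w_\tau-q\xi w_\xi=\ell^\kappa y_t,\qquad \cA w=\ell^\kappa(x^\alpha y_x)_x,\qquad L'=\ell^{\alpha-1}q,\qquad L^\alpha y_x(L,t)=\ell^{\alpha-1}\gamma w .
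\]
Hence \eqref{sys}--\eqref{stefan} is equivalent to
\begin{equation}\label{fixed}
w_\tau-q\xi w_\xi+Aw=h,\qquad q=-\gamma w,\qquad w(\cdot,0)=w_0,
\end{equation}
where $w_0(\xi)=y_0(L_0\xi)$ and $h(\xi,\tau)=\ell^\kappa(1_\omega v)(\ell\xi,t)$. From $q$ one recovers $\ell=L_0\exp\int_0^\tau q$, and then $t$ and $L$. Condition \eqref{C} says that $\gamma e^{-\tau A}w_0$ has a finite limit as $\tau\to0^+$.

\subsection{Local existence and analyticity in time}

The following facts are verified in the appendix.

\begin{lemma}\label{basic}
The operator $A$ is self-adjoint and positive definite, $D(A^{1/2})=V$, and $\|A^{1/2}u\|=\|u\|_V$. Moreover,
\begin{align}
\|\xi u_\xi\|&\le\|u\|_V, & |u(\xi)|&\le C\xi^p\|u\|_V &&(u\in V),\label{inV}\\
|\gamma u|^2&\le C\|u\|_V\|Au\|, & |\xi u_\xi(\xi)|&\le C\xi^p\|Au\| &&(u\in D).\label{inD}
\end{align}
If $\alpha\ge1$ and $u\in D$, then $\xi^\alpha u_\xi\to0$ as $\xi\to0$.
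\end{lemma}

Put $S(\tau)=e^{-\tau A}$ and $(S*F)(\tau)=\int_0^\tau S(\tau-s)F(s)\,ds$, the integral being taken along a segment. We use the standard fact that, for $w_0\in V$ and $F\in L^2(0,\delta;H)$, the unique weak solution of $u'+Au=F$, $u(0)=w_0$, is $S(\cdot)w_0+S*F$, and that it lies in
\[
W(0,\delta):=H^1(0,\delta;H)\cap L^2(0,\delta;D)\subset C([0,\delta];V).
\]
In particular, suppose that $L\in C^1([0,T])$ and $y_0\in H^1_\alpha(0,L_0)$. Then a weak solution in the sense of \cite{Liu} has $q\xi w_\xi+h$ square integrable, so it has the regularity required in Definition \ref{def}.

For $|\arg\tau|<\pi/4$ and $r\ge0$, the spectral theorem gives $\|A^rS(\tau)\|\le C_r|\tau|^{-r}$. With \eqref{inD} this yields
\begin{equation}\label{semi}
\|S(\tau)u\|_V+|\tau|^{1/4}|\gamma S(\tau)u|\le C\|u\|_V,\qquad
|\tau|^{1/2}\|S(\tau)f\|_V+|\tau|^{3/4}|\gamma S(\tau)f|\le C\|f\| .
\end{equation}
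Consequently, whenever $(S*F)(\tau)\in D$,
\begin{equation}\label{duh}
\|(S*F)(\tau)\|_V\le C\int_0^\tau\frac{\|F(s)\|}{|\tau-s|^{1/2}}\,|ds|,\qquad
|\gamma(S*F)(\tau)|\le C\int_0^\tau\frac{\|F(s)\|}{|\tau-s|^{3/4}}\,|ds| .
\end{equation}
To justify the second bound, estimate $\gamma S(\epsilon)(S*F)(\tau)$ and let $\epsilon\to0^+$.

\begin{proposition}\label{local}
For every real $w_0\in V$ there are $\delta_0>0$ and a real solution $u\in W(0,\delta_0)$ of
\begin{equation}\label{free}
u_\tau+Au=F,\qquad F=-(\gamma u)\,\xi u_\xi,\qquad u(0)=w_0,
\end{equation}
which extends to a holomorphic map from $\Sigma=\{0<|\tau|<\delta_0,\ |\arg\tau|<\pi/4\}$ to $D$. It satisfies $\|u(\tau)\|_V+|\tau|^{1/4}|\gamma u(\tau)|\le C$ on $\Sigma$.
\end{proposition}

\begin{proof}
Let $X$ be the Banach space of holomorphic maps $F:\Sigma\to H$ with
\[
\|F\|_X=\sup_\Sigma|\tau|^{1/4}\|F(\tau)\|<\infty .
\]
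For $F\in X$, the function $U=S*F$ is holomorphic with values in $D$. Indeed, this is clear for
\[
U_\epsilon(\tau)=\tau\int_0^{1-\epsilon}S((1-\sigma)\tau)F(\sigma\tau)\,d\sigma,
\]
which satisfies $U_\epsilon'+AU_\epsilon=(1-\epsilon)S(\epsilon\tau)F((1-\epsilon)\tau)$. As $\epsilon\to0$, $U_\epsilon\to U$ in $H$ locally uniformly. Hence $U_\epsilon'\to U'$ and $AU_\epsilon\to F-U'$. Since $A$ is closed, $U=A^{-1}(F-U')$, as claimed.

By \eqref{semi} and \eqref{duh}, the function $u_F=S(\cdot)w_0+S*F$ satisfies
\[
\|u_F(\tau)\|_V+|\tau|^{1/4}|\gamma u_F(\tau)|\le C_0\big(\|w_0\|_V+\delta_0^{1/4}\|F\|_X\big),
\]
with $C_0$ independent of $\delta_0$. The same bound holds for differences, with $w_0$ replaced by $0$. Put $\rho=C_0(\|w_0\|_V+1)$ and choose $\delta_0$ so that $\rho^2\delta_0^{1/4}\le1$ and $2\rho C_0\delta_0^{1/4}<1$. By \eqref{inV}, the map $F\mapsto-(\gamma u_F)\xi\partial_\xi u_F$ sends the ball $\|F\|_X\le\rho^2$ into itself, with Lipschitz constant at most $2\rho C_0\delta_0^{1/4}$. Its fixed point is the limit of the iterates of $0$, so it is real for real $\tau$. It also belongs to $L^2(0,\delta_0;H)$. Thus $u=u_F$ has all the stated properties.
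\end{proof}

\subsection{Solving the equation from one endpoint}

For a given coefficient $q(\tau)$, write $P=\partial_\tau-q(\tau)\xi\partial_\xi$. The next result solves a linear equation while preserving the support in time. It is proved in Section 4.

\begin{proposition}\label{side}
Let $J\subset(0,\infty)$ be a compact interval and let $q\in C^\infty(0,\infty)$. Let $f$ and all its $\tau$-derivatives be continuous on $(0,1]\times(0,\infty)$, with $f=0$ for $\tau\notin J$. Assume that, for some $M\ge1$,
\begin{equation}\label{gev}
|q^{(j)}(\tau)|+\xi^{-p}|\partial_\tau^jf(\xi,\tau)|\le M^{j+1}(j!)^{3/2}\qquad(j\ge0,\ 0<\xi\le1,\ \tau\in J).
\end{equation}
Then the equation $\cA z-Pz=f$ has two classical solutions $z^0,z^1$ on $(0,1]\times(0,\infty)$, both zero for $\tau\notin J$, such that
\begin{equation}\label{ends}
|z^0|+|z^0_\tau|+|\xi z^0_\xi|\le C\xi^{p+\kappa},\qquad z^1(1,\tau)=z^1_\xi(1,\tau)=0 .
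\end{equation}
Here classical means that $z$, $z_\tau$, $z_\xi$ and $z_{\xi\xi}$ are continuous.
\end{proposition}

\section{Proof of Theorem \ref{main}}

Let $u$, $F$ and $\delta_0$ be given by Proposition \ref{local}. Fix $\chi\in C^\infty([0,1])$ equal to $1$ near $[0,a/L_0]$ and to $0$ near $[b/L_0,1]$.

\medskip\noindent{\bf Step 1. The free boundary.}
Let $0<\delta<\delta_0$ and $J=[\delta/3,2\delta/3]$. Take $\theta\in C^\infty(\mathbb R;[0,1])$ equal to $1$ to the left of $J$ and to $0$ to the right of $J$, with
\[
|\theta^{(j)}|\le C^{j+1}(j!)^{3/2}\qquad(j\ge0).
\]
Such cut-off functions exist; see \cite[Theorem 1.3.5]{Ho}. Products containing $\theta$ or $\theta'$ are extended by zero for $\tau\ge\delta$. Define
\[
q=-\theta\,\gamma u,\qquad \ell(\tau)=L_0\exp\int_0^\tau q,\qquad t(\tau)=\int_0^\tau\ell^\kappa .
\]
Then $q\in C^\infty(0,\infty)$, and $|q|\le C\tau^{-1/4}$ with $C$ independent of $\delta$. So $|\log(\ell/L_0)|\le C\delta^{3/4}$, and we can fix $\delta$ so small that
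\begin{equation}\label{small}
t(\delta)\le T,\qquad L_*\le\ell(\tau)\le B,\qquad \ell(\tau)\operatorname{supp}\chi'\subset\omega\qquad(\tau\ge0).
\end{equation}
The function $L$ defined by $L(t(\tau))=\ell(\tau)$ is smooth for $t>0$. Since $L'=\ell^{\alpha-1}q$, it satisfies $|L'(t)|\le Ct^{-1/4}$, and in particular $L\in H^1(0,T)$.

\medskip\noindent{\bf Step 2. The state and the control.}
By \eqref{free} and the definition of $q$,
\[
(P-\cA)(\theta u)=\theta'u+\theta(1-\theta)F=:f,
\]
and $f$ vanishes for $\tau\notin J$. Cauchy's estimates give $\|Au^{(j)}(\tau)\|\le C^{j+1}j!$ on $J$. By \eqref{inV} and \eqref{inD}, the $j$th time derivatives of $\gamma u$, $\xi^{-p}u$ and $\xi^{1-p}u_\xi$ obey bounds of the same form, uniformly in $\xi$. Leibniz's rule now gives \eqref{gev}. Take $z^0,z^1$ from Proposition \ref{side} and set
\[
w=\theta u+\chi z^0+(1-\chi)z^1 .
\]

By \eqref{ends} and the equation for $z^0$, the functions $z^0$, $z^0_\tau$, $\xi^{\alpha/2}z^0_\xi$ and $\cA z^0$ are $O(\xi^p)$, hence square integrable. If $\alpha<1$, then $p+\kappa>0$, so $z^0$ vanishes at $\xi=0$. Also $z^1$ vanishes at $\xi=1$. Therefore $w\in W(0,\delta)$. Clearly $w(\cdot,0)=w_0$, and $w=0$ for $\tau>2\delta/3$. Since $z^1_\xi(1,\tau)=0$, we have $\gamma w=\theta\gamma u=-q$ for every $\tau>0$.

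Both $\theta u+z^0$ and $\theta u+z^1$ are annihilated by $P-\cA$. Hence
\[
h:=(P-\cA)w=-(q\xi\chi'+\cA\chi)(z^0-z^1)-2\xi^\alpha\chi'(z^0-z^1)_\xi ,
\]
which is continuous and supported in $\operatorname{supp}\chi'\times J$. Thus $(w,q,h)$ solves \eqref{fixed}. Define
\[
y(\ell\xi,t(\tau))=w(\xi,\tau),\qquad v(\ell\xi,t(\tau))=\ell^{-\kappa}h(\xi,\tau).
\]
By \eqref{small}, $v$ has compact support in $\omega\times(0,T)$ and $y(\cdot,T)=0$. By Section 2.1, $(L,y)$ solves \eqref{sys}--\eqref{stefan}.

\medskip\noindent{\bf Step 3. The initial time.}
Assume \eqref{C}, and write $\gamma u=\gamma S(\cdot)w_0+\gamma(S*F)$. Since $\|F(\tau)\|\le C\tau^{-1/4}$, the last term is bounded by \eqref{duh}. So $\gamma u$ is bounded near $\tau=0$, and hence so is $\|F\|$. A second use of \eqref{duh} gives $\gamma(S*F)=O(\tau^{1/4})$. Thus $q$ has a limit at $0$, and $L\in C^1([0,T])$. \qed

\section{Proof of Proposition \ref{side} (the correcting series)}

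\subsection{Definition of the terms}

For $r\ne0$, put $I_rg(\xi)=\int_0^\xi g$ if $r>0$, and $I_rg(\xi)=\int_1^\xi g$ if $r<0$. In both cases $I_rg$ is a primitive of $g$, and on $(0,1]$
\begin{equation}\label{prim}
|g|\le\xi^{r-1}\quad\Longrightarrow\quad|I_rg|\le\xi^r/|r| .
\end{equation}
We use the exponents
\[
p_n=p+n\kappa\quad\text{to construct }z^0,\qquad\qquad p_n=-3-n\quad\text{to construct }z^1 .
\]
In each case there is $c>0$ such that, for all $n\ge0$,
\begin{equation}\label{expo}
p_0\le p,\qquad p_{n+1}\le p_n+\kappa,\qquad |p_n+1|\ge c(n+1),\qquad |p_n+\kappa|\ge c(n+1).
\end{equation}
For the first sequence this uses $p>-1/2$ and $p/\kappa\notin\mathbb Z$. Define
\[
f_0=f,\qquad z_n=I_{p_n+\kappa}\big(\xi^{-\alpha}I_{p_n+1}f_n\big),\qquad f_{n+1}=Pz_n ,
\]
so that $\cA z_n=f_n$. All these functions vanish for $\tau\notin J$. The estimates below show inductively that they are well defined, and continuous together with their $\tau$-derivatives.

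\subsection{Estimates}

Put $m_j=(2M)^j(j!)^{3/2}$, $K=c^{-2}+2Mc^{-1}$ and $N_n=MK^n/(n!)^2$. We claim that
\begin{equation}\label{ind}
|\partial_\tau^jf_n|\le N_n\,m_{j+n}\,\xi^{p_n}\qquad(j,n\ge0).
\end{equation}
For $n=0$ this follows from \eqref{gev}. If it holds for $n$, then \eqref{prim} and \eqref{expo} give
\begin{equation}\label{zn}
|\partial_\tau^j(\xi\partial_\xi z_n)|\le\frac{N_nm_{j+n}}{c(n+1)}\,\xi^{p_n+\kappa},\qquad
|\partial_\tau^jz_n|\le\frac{N_nm_{j+n}}{c^2(n+1)^2}\,\xi^{p_n+\kappa}.
\end{equation}
On $J$ we have $|q^{(i)}|\le M2^{-i}m_i$. Moreover,
\[
\binom ji m_i\,m_{j+n-i}=\binom ji\binom{j+n}{i}^{-3/2}m_{j+n}\le m_{j+n}\le\frac{m_{j+n+1}}{n+1}.
\]
Applying Leibniz's rule to $f_{n+1}=\partial_\tau z_n-q\,\xi\partial_\xi z_n$, we obtain
\[
|\partial_\tau^jf_{n+1}|\le\Big(\frac1{c^2}+\frac Mc\sum_{i\ge0}2^{-i}\Big)\frac{N_nm_{j+n+1}}{(n+1)^2}\,\xi^{p_n+\kappa}\le N_{n+1}\,m_{j+n+1}\,\xi^{p_{n+1}} .
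\]
This proves \eqref{ind}.

\subsection{Conclusion}

Since $(j+n)!\le2^{j+n}j!\,n!$, we have $N_nm_{j+n}\le C_j(8MK)^n/\sqrt{n!}$. Also $\xi^{p_n}\le\xi_0^{-3-n}$ for $\xi_0\le\xi\le1$. By \eqref{ind} and \eqref{zn}, the series $\sum f_n$, $\sum z_n$, $\sum\partial_\tau z_n$ and $\sum\partial_\xi z_n$ therefore converge uniformly for $\xi\ge\xi_0$, for each $\xi_0>0$. So $z=\sum z_n$ is a classical solution of
\[
\cA z=\sum_{n\ge0}f_n=f+Pz .
\]
For the first sequence of exponents, $p_n\ge p$, and summing \eqref{zn} gives the bound for $z^0$ in \eqref{ends}. For the second, $p_n+1$ and $p_n+\kappa$ are negative. All the integrals then start at $\xi=1$, so $z^1=z^1_\xi=0$ there. \qed

\section{Proof of Theorem \ref{sharp} (regularity at the initial time)}

We first show that data and sources away from $\xi=1$ do not affect the initial flux.

\begin{lemma}\label{loc}
Let $0<b'<1$ and $d\in W(0,\tau_1)$. Suppose that $d(\cdot,0)=0$ on $(b',1)$ and that $d_\tau+Ad\in L^\infty(0,\tau_1;L^2(b',1))$. Then $|\gamma d(\tau)|\le C\tau^{1/4}$ for almost every $\tau\in(0,\tau_1)$.
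\end{lemma}

\begin{proof}
Let $\eta$ be smooth, equal to $0$ on $[0,b']$ and to $1$ near $1$. Then $\eta d=S*G$, where
\[
G=\eta(d_\tau+Ad)-2\xi^\alpha\eta'd_\xi-(\cA\eta)d .
\]
Since $d\in C([0,\tau_1];V)$, we have $G\in L^\infty(0,\tau_1;H)$. Now apply \eqref{duh}.
\end{proof}

\noindent\emph{Proof of (i).}
Make the change of variables \eqref{change}. Then $q$ is continuous up to $\tau=0$. Since $b<L_0$, there are $b'<1$ and $\tau_1>0$ such that $h=0$ on $(b',1)\times(0,\tau_1)$. On this set $d=w-S(\cdot)w_0$ satisfies $d_\tau+Ad=q\xi w_\xi$, so Lemma \ref{loc} applies. It gives
\[
|q(\tau)+\gamma S(\tau)w_0|\le C\tau^{1/4}
\]
almost everywhere, and then everywhere on $(0,\tau_1)$ by continuity. Hence $\gamma S(\tau)w_0\to-q(0)$, which is \eqref{C}.

\medskip\noindent\emph{Proof of (ii).}
If $w_0$ is of class $H^2$ near $1$, write $w_0=w_1+w_2$, with $w_1\in D$ and with $w_2\in V$ vanishing near $1$. Then $S(\tau)w_1\to w_1$ in $D$, and $\gamma S(\tau)w_2\to0$ by Lemma \ref{loc}. So \eqref{C} holds.

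Now suppose that \eqref{C} held on some ball around $0$ in $V$, and hence by linearity on all of $V$. The uniform boundedness principle would give $|\gamma S(\tau)\phi|\le C\|\phi\|_V$ for $0<\tau\le1$. Letting $\tau\to0$, we would get $|\gamma\phi|\le C\|\phi\|_V$ for all $\phi\in D$. But the functions $\phi_n=\xi^n(1-\xi)$, $n\ge2$, belong to $D$ and satisfy $\gamma\phi_n=-1$ and $\|\phi_n\|_V\to0$. This is a contradiction. \qed

\section{Appendix: proof of Lemma \ref{basic}}

The first inequality in \eqref{inV} holds because $\xi\le\xi^{\alpha/2}$. Since $u(1)=0$ and $2p-1<-\alpha$,
\[
|u(\xi)|^2\le\|u\|_V^2\int_\xi^1s^{-\alpha}\,ds\le\|u\|_V^2\int_\xi^1s^{2p-1}\,ds\le\frac{\xi^{2p}}{2|p|}\,\|u\|_V^2 .
\]
This is the second inequality. As $p>-1/2$, it shows that $V$ is a Hilbert space, continuously and densely embedded in $H$.

Let $u\in D$ and $g=\xi^\alpha u_\xi\in H^1(0,1)$. If $\alpha\ge1$, the integrability of $\xi^{-\alpha}|g|^2$ forces $g(0)=0$, and so $|g(\xi)|\le\xi^{1/2}\|Au\|$. For every $\alpha$ and every $\phi\in V$ it follows that $g\bar\phi\to0$ as $\xi\to0$. Hence
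\[
(Au,\phi)=\int_0^1\xi^\alpha u_\xi\bar\phi_\xi\,d\xi .
\]
Conversely, if $u\in V$ and the right-hand side equals $(f,\phi)$ for some $f\in H$ and all $\phi\in V$, then $-g'=f$ and $u\in D$. So $A$ is the operator of the closed coercive form $\|u\|_V^2$, which proves the assertions about $A$.

Finally, $\|g\|\le\|u\|_V\le C\|Au\|$, and therefore
\[
\sup|g|^2\le\|g\|^2+2\|g\|\,\|g'\|\le C\|u\|_V\|Au\| .
\]
This bounds $\gamma u=g(1)$. The function $|\xi u_\xi|=\xi^{1-\alpha}|g|$ is at most $C\|Au\|$ if $\alpha<1$, and at most $\xi^{3/2-\alpha}\|Au\|$ if $\alpha\ge1$. Since $p<0$ and $p<-\alpha/4<3/2-\alpha$, we obtain \eqref{inD}. \qed

\end{document}
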